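# The exact tolerance of the method of ellipcenters to gradient errors on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, the Method of Ellipcenters (ME) converges linearly on every strongly convex quadratic, and each of its steps is at least as good as an optimal gradient step. We determine how far its convergence extends when the two gradients in its closed formulas carry worst-case relative errors of size $\delta$, products with the Hessian being exact. The gradient method tolerates every $\delta<1$. We prove that ME converges on all quadratics of condition number $\kappa>1$ if and only if $\delta<\sqrt{2/(\kappa+1)}$, and we find the exact worst-case growth factor beyond this threshold. The extremal examples have three variables and two distinct eigenvalues, so exact ME solves them in one iteration. Damping raises the tolerance to any level below $2\kappa^{1/4}/(1+\sqrt\kappa)$, and for $\kappa\ge50$ no rule for the step length does better. Finally, conjugate gradients restarted every $s\ge2$ steps from an inexact gradient has threshold $(1+o(1))\sqrt{2/\kappa}$ as $\kappa\to\infty$ with $s$ fixed.

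## 1 Introduction

The Method of Ellipcenters (ME) was proposed by Behling, Corrêa Aquines, Ferreira Zanatta and Guigues [1]. From an iterate $x^k$, it follows the negative gradient to a second point $y^k$ on the same level set. It then moves to the center of an ellipse that is orthogonal to the gradients at $x^k$ and $y^k$. For
$$f(x)=\tfrac12x^TAx-b^Tx,$$
with $A$ symmetric positive definite of condition number $\kappa$, closed formulas give this center in terms of $A$ and the two gradients. It is proved in [1] that ME converges linearly, that each step is at least as good as a gradient step with optimal step size, and that ME is Newton's method in $\mathbb R^2$.

We ask how much of this survives when the two gradients have relative error at most $\delta<1$. Both methods with which ME is compared, the gradient method and Newton's method, converge for all such errors (Proposition 2.3). ME lies between them, but is far less robust than either. Our results are the following.

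1. **Exact threshold.** For every $\kappa>1$, ME converges on all instances and for all admissible errors if and only if
$$\delta<\delta_1:=\sqrt{\frac{2}{\kappa+1}}.$$
For $\delta_1\le\delta<1$, the worst-case growth factor of the optimality gap is exactly $\tau^2$ per iteration, where $\tau$ is the positive root of
$$4\tau^3=\delta^2\big((\kappa+3)\tau+\kappa-1\big).\tag{1}$$
See Theorems 3.2, 3.3 and 4.1.

2. **Best possible step lengths.** A small constant step length restores convergence whenever
$$\delta<\delta_0:=\frac{2\kappa^{1/4}}{1+\sqrt\kappa}.$$
If $\kappa\ge50$ and $\delta\ge\delta_0$, no choice of step lengths along the ME direction guarantees any decrease of $f$ (Theorem 4.2). For $\kappa\ge10^4$, we also find the exact threshold of every constant step length in $(0,1]$ (Theorem 4.3).

3. **One inexact gradient is enough.** If the second gradient is obtained from the first through a product with $A$, the threshold is still $(1+o(1))\sqrt{2/\kappa}$. The same holds for conjugate gradients with any fixed restart length $s\ge2$ (Theorem 4.4).

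For the condition number $50000$ used in the experiments of [1], $\delta_1\approx0.0063$ and $\delta_0\approx0.13$.

The sharpest analysis of ME on quadratics that we know is due to Behling, Guigues and Oviedo [2]. They observe that the search plane is a Krylov space, so that ME is Forsythe's optimum 2-gradient method [5]. They obtain the factor $(\kappa-1)^4/(\kappa^2+6\kappa+1)^2$, prove termination in one step for two distinct eigenvalues, and introduce a damped variant, RelaxME. Extensions to strongly convex functions appear in [3, 4]. These extensions minimize the true function over a half-line or a plane, and our lower bounds do not concern them. We know of no earlier analysis of ME with inexact gradients.

The relative error model is classical [6]. De Klerk, Glineur and Taylor [7] found the tight rate, for every $\delta<1$, of exact line search along an inexact gradient. Newton's method was treated in [8]. Errors of order $\kappa^{-1/2}$ are known to be small enough to preserve acceleration in suitable momentum methods [9], and sufficient conditions for conjugate gradients with inexact products are given in [10]. We borrow two general ideas: combining quadratic constraints into a Lyapunov inequality [7, 11], and disproving convergence by trajectories that repeat themselves [12].

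Section 2 states the algorithm and its basic properties. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 gives a modification of ME that tolerates every known $\delta<1$.

Throughout, $\mu$ and $L$ are the extreme eigenvalues of $A$, $\kappa=L/\mu>1$, and
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad F(x)=f(x)-\min f=\tfrac12\nabla f(x)^TA^{-1}\nabla f(x).$$
Scalar products and norms are Euclidean.

## 2 Method of ellipcenters with inexact gradients

### 2.1 Algorithm

The scheme below consists of the formulas of [1], with the two gradients replaced by approximations $u^k$ and $v^k$. ME itself is the case $\theta_k=1$. A constant $\theta_k=\theta\in(0,1]$ gives the relaxed step of [2].

---

**Inexact method of ellipcenters**

**Inputs:** $A$, an initial point $x^1$, and $k=1$.

**Step 1.** Obtain $u^k$ with $\|u^k-\nabla f(x^k)\|\le\delta\|\nabla f(x^k)\|$. If $u^k=0$, stop.

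**Step 2.** Set
$$t_k=\frac{2\|u^k\|^2}{\langle u^k,Au^k\rangle},\qquad y^k=x^k-t_ku^k.$$
Obtain $v^k$ with $\|v^k-\nabla f(y^k)\|\le\delta\|\nabla f(y^k)\|$.

**Step 3.** If $u^k$ and $v^k$ are linearly independent, solve
$$\begin{bmatrix}\langle u^k,Au^k\rangle&\langle u^k,Av^k\rangle\\ \langle u^k,Av^k\rangle&\langle v^k,Av^k\rangle\end{bmatrix}\begin{bmatrix}\alpha_k\\ \beta_k\end{bmatrix}=-\begin{bmatrix}\|u^k\|^2\\ \langle u^k,v^k\rangle\end{bmatrix}$$
and set $d^k=-\alpha_ku^k-\beta_kv^k$. Otherwise, set $d^k=t_ku^k/2$.

**Step 4.** Set $x^{k+1}=x^k-\theta_kd^k$, increase $k$ by one, and return to Step 1.

---

Vectors $u^k,v^k$ satisfying the two error bounds are called *admissible*. Since $\delta<1$, the method stops only at the minimizer.

When discussing one iteration, we drop the index and write
$$g=\nabla f(x),\qquad h=\nabla f(y)=g-tAu,\qquad w=Ad,\qquad r=u-w.$$
The gradient at the next iterate is $g^+=g-\theta w$.

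### 2.2 Properties of the algorithm

Call $d$ a *projection step* for $u$ if some subspace $V$ contains $u$ and $d$ and is orthogonal to $r=u-Ad$. Given $u$ and $V$, there is exactly one such $d$. For example, $s$ conjugate gradient iterations on $Ad=u$, started at zero, give the projection step with $V=\operatorname{span}\{u,Au,\dots,A^{s-1}u\}$.

**Lemma 2.1.** *Step 3 returns the projection step with $V=\operatorname{span}\{u,v\}$. Every projection step satisfies*
$$\langle r,u\rangle=0,\qquad\langle r,A^{-1}w\rangle=0.\tag{2}$$

*Proof.* The linear system in Step 3 says that $u-Ad$ is orthogonal to $u$ and $v$. In the dependent case, $u-tAu/2$ is orthogonal to $u$ by the choice of $t$. Equations (2) hold because $u$ and $d=A^{-1}w$ lie in $V$. ∎

The next lemma tells us when a prescribed projection step can occur in ME.

**Lemma 2.2.** *Let $g\ne0$, $r$ and $w$ be vectors, put $u=r+w$, and let $V$ be a two-dimensional subspace. Assume that*
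$$\|u-g\|\le\delta\|g\|,\qquad u\in V,\qquad A^{-1}w\in V,\qquad r\perp V.$$
*With $t$ as in Step 2 and $h=g-tAu$, assume also that*
$$\sqrt{1-\delta^2}\,\operatorname{dist}(h,V)<\delta\,\frac{2\|u\|^2-\langle u,g\rangle}{\|u\|}.\tag{3}$$
*Then there is $v$ such that, at the point with gradient $g$, the pair $(u,v)$ is admissible and yields $Ad=w$. If $T$ is a positive multiple of an orthogonal matrix commuting with $A$, then at the point with gradient $Tg$ the pair $(Tu,Tv)$ is admissible and yields $Ad=Tw$.*

*Proof.* We have $\langle u,h\rangle=\langle u,g\rangle-2\|u\|^2$. Since $u\in V$, condition (3) gives
$$\|h\|^2\ge\operatorname{dist}(h,V)^2+\frac{\langle u,h\rangle^2}{\|u\|^2}>\frac{\operatorname{dist}(h,V)^2}{\delta^2}.$$
The ball with center $h$ and radius $\delta\|h\|$ therefore contains a nonempty open subset of $V$. Choose $v$ in this subset, not parallel to $u$. By Lemma 2.1 and uniqueness of the projection step, $d=A^{-1}w$. The last claim holds because $T$ preserves $t$, orthogonality and relative errors. ∎

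We end this section with three cases in which the tolerance does not depend on $\kappa$.

**Proposition 2.3.** *Let $\theta=1$ and let the errors be admissible.*

1. *The gradient step $d=tu/2$ gives $F(x-d)\le\big(1-(1-\delta^2)/\kappa\big)F(x)$.*
2. *The Newton step $d=A^{-1}u$ gives $\|g^+\|\le\delta\|g\|$.*
3. *In $\mathbb R^2$, ME gives $\|g^+\|\le\frac{2\delta}{1-\delta}\|g\|$, so it converges for $\delta<1/3$.*

*Proof.* The gradient step decreases $f$ by
$$\frac t4\big(\|g\|^2-\|u-g\|^2\big)\ge\frac{1-\delta^2}{2L}\|g\|^2,$$
and $\|g\|^2\ge2\mu F(x)$. The Newton step gives $g^+=g-u$.

In $\mathbb R^2$, ME takes the Newton step unless $v$ is a multiple of $u$. In that case $h=g-2u+2r$, and $\langle r,h-v\rangle=\langle r,g-u\rangle+2\|r\|^2$. Hence
$$2\|r\|\le\delta\|g\|+\delta\|h\|\le\delta\|g\|+\delta\big((1+2\delta)\|g\|+2\|r\|\big).$$
Thus $\|r\|\le\delta\frac{1+\delta}{1-\delta}\|g\|$, and the claim follows from $g^+=r+g-u$. ∎

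## 3 Convergence analysis

The results of this section hold for all projection steps, with subspaces that may change at every iteration. They rest on one identity.

**Lemma 3.1.** *Let $a>0$, $\beta\in\mathbb R$ and $C=\frac{1+a}{2a}I-\beta A^{-1}$. Every projection step satisfies*
$$\|u-g\|^2=\|g-w\|^2-a\|g-Cw\|^2+\frac1a\|r-a(g-Cw)\|^2.\tag{4}$$

*Proof.* By (2), $\langle r,w\rangle=-\|r\|^2$ and $\langle r,Cw\rangle=-\frac{1+a}{2a}\|r\|^2$. Since $u-g=r-(g-w)$, both sides of (4) expand to $\|g-w\|^2-\|r\|^2-2\langle r,g\rangle$. ∎

For $\theta\in[0,1]$, consider the equation
$$\theta^2a^2+4(1-\theta)a=\rho^2\big(1+(1-\theta)a\big)^2.\tag{5}$$
It has degree at most two in $a$. The left side is smaller at $a=0$ and larger at $a=1$. There is therefore a unique root $a_\theta\in(0,1)$, and it depends continuously on $\theta$. Set
$$\delta_\theta=\sqrt{1-a_\theta}.$$
Since $a_1=\rho$ and $a_0=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$, this agrees with the values $\delta_1$ and $\delta_0$ in the introduction.

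**Theorem 3.2.** *Let $\theta\in(0,1]$ and $\delta<\delta_\theta$. Suppose that $x^{k+1}=x^k-\theta d^k$, where $d^k$ is a projection step for an admissible $u^k$. Then $x^k$ converges linearly to the minimizer. For $\theta=1$ we have $\rho+\delta^2<1$ and*
$$F(x^{k+1})\le2(\rho+\delta^2)^kF(x^1).\tag{6}$$
*In particular, for every $\delta<\delta_0$, all sufficiently small constant step lengths give linear convergence.*

*Proof.* Put $a=a_\theta$ and
$$K=\frac{1+(1-\theta)a}{2},\qquad B=I-\frac{2\mu L}{\mu+L}A^{-1},\qquad C=\frac\theta2I+\frac KaB.$$
Then $\|B\|=\rho$, and $C$ has the form required in Lemma 3.1. Equation (5) reads
$$K^2\rho^2=\frac{a^2\theta^2}{4}+a(1-\theta).$$
The eigenvalues of $aC$ thus lie in
$$\Big[\frac{a\theta}2-K\rho,\ \frac{a\theta}2+K\rho\Big]\subset\big[-\sqrt{1-\theta},\ \sqrt a\,\big].$$
Hence $\Phi(g)=\theta^{-1}\langle g,(I-aC)g\rangle$ is positive definite, and $\Phi(g)\le\theta^{-1}(1+\sqrt{1-\theta})\|g\|^2$.

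Since $g^+=g-\theta w$, expanding the squares gives
$$\|g-w\|^2-a\|g-Cw\|^2=(1-a)\|g\|^2+\Phi(g^+)-\Phi(g)+\langle w,Dw\rangle,$$
where
$$D=I-aC^2-\theta(I-aC)=\frac{K^2}a(\rho^2I-B^2).$$
Substituting in (4), we obtain
$$\begin{aligned}\|u-g\|^2-\delta_\theta^2\|g\|^2={}&\Phi(g^+)-\Phi(g)+\frac{K^2}a\big(\rho^2\|w\|^2-\|Bw\|^2\big)\\&+\frac1a\|r-a(g-Cw)\|^2.\end{aligned}\tag{7}$$
The last two terms are nonnegative. Therefore
$$\Phi(g^+)\le\Phi(g)-(\delta_\theta^2-\delta^2)\|g\|^2\le\Big(1-\frac{\theta(\delta_\theta^2-\delta^2)}{1+\sqrt{1-\theta}}\Big)\Phi(g).$$

For $\theta=1$ this factor is $\rho+\delta^2$, and $I-aC=(I+LA^{-1})/(\kappa+1)$. So $\Phi$ is a constant multiple of
$$F(x)+\frac{\|\nabla f(x)\|^2}{2L},$$
which lies between $F(x)$ and $2F(x)$. This proves (6). The last assertion follows from the continuity of $\delta_\theta$ at $\theta=0$. ∎

We next bound the growth above the threshold. By Descartes' rule, (1) has exactly one positive root $\tau$. It equals $1$ for $\delta=\delta_1$ and exceeds $1$ for $\delta>\delta_1$.

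**Theorem 3.3.** *Let $\theta=1$ and $\delta_1\le\delta<1$. Every sequence of projection steps for admissible $u^k$ satisfies*
$$F(x^{k+1})\le2\tau\cdot\tau^{2k}F(x^1).$$

*Proof.* Put $\eta=\delta^2/\tau^2$, $a=1-\eta$ and $U=\frac{\eta}{2a}(LA^{-1}-I)$. Lemma 3.1, with $C=I-U$ and $w=g-g^+$, gives
$$\eta\tau^2\|g\|^2\ge\|g^+\|^2-a\|Ug+(I-U)g^+\|^2.\tag{8}$$
Equation (1) can be written as $(\kappa-1)(\tau+1)\eta=4\tau a$. So each eigenvalue $\omega_i$ of $U$ lies in $[0,2\tau/(\tau+1)]$. As $\tau\ge1$, this implies $|1-\omega_i|\le1-\omega_i/\tau$. In an orthonormal eigenbasis, convexity of the square then yields
$$\big(\omega_ig_i+(1-\omega_i)g_i^+\big)^2\le\frac{\omega_i}\tau(\tau g_i)^2+\Big(1-\frac{\omega_i}\tau\Big)(g_i^+)^2.$$
Inserting this in (8) gives $\langle g^+,Mg^+\rangle\le\tau^2\langle g,Mg\rangle$, where
$$M=\eta I+\frac a\tau U=\frac\eta{2\tau}\big((2\tau-1)I+LA^{-1}\big).$$
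The matrix in parentheses lies between $LA^{-1}$ and $2\tau LA^{-1}$, and the result follows. ∎

## 4 Lower bounds

Each example is specified by its initial gradient, which determines $x^1$. Errors admissible at one level are admissible at all higher levels.

### 4.1 The unit step

**Theorem 4.1.** *Let $\kappa>1$, $\delta_1\le\delta<1$ and $A=\operatorname{diag}(1,\kappa,\kappa)$. There are an initial point and admissible errors for which ME satisfies*
$$F(x^{k+1})=\tau^{2k}F(x^1)>0\qquad\text{for all }k.$$

*Proof.* Put
$$\eta=\frac{\delta^2}{\tau^2},\qquad p=\frac\eta4,\qquad z=\eta\tau.$$
Then $0<4p\le z\le\delta^2$, so there is an angle $\varphi$ with $(1-p)\cos\varphi=z/2-p$. Let $Q$ change the sign of the first coordinate and rotate the last two by $\varphi$. It is orthogonal and commutes with $A$. With $J=\operatorname{diag}(-1,1,1)$, define
$$g=(\sqrt p,\sqrt{1-p},0),\qquad g^+=\tau Qg,\qquad w=g-g^+,\qquad r=(1-\eta)Jg^+.$$
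Let $u=r+w$, let $\nu=Jg^+/\tau$ be the unit vector along $r$, and let $V=\nu^\perp$. We check the hypotheses of Lemma 2.2.

*The first error.* Let a bar denote the last two coordinates. Then
$$u_1=(1+2\tau-z)\sqrt p,\qquad\bar u=\bar g-\eta\bar g^+,\qquad\langle\bar g,\bar g^+\rangle=\tau\Big(\frac z2-p\Big).$$
Since $\|g\|=1$,
$$\|u-g\|^2=\tau^2\big((2-\eta)^2p+\eta^2(1-p)\big)=\tau^2\eta=\delta^2\|g\|^2.$$

*Orthogonality.* Put $m=p(1-z)+z/2$. We have $\nu_1u_1=m$ and $\langle\bar\nu,\bar u\rangle=-m$. Thus $u\in V$ and $\langle\nu,Au\rangle=-(\kappa-1)m$. Moreover, by (1),
$$\kappa\langle\nu,A^{-1}w\rangle=\kappa(1+\tau)p+\frac z2-p-\tau(1-p)=p\big((\kappa+3)\tau+\kappa-1\big)-\tau=0.$$

*The second error.* Direct computation gives
$$\langle\nu,g\rangle=\frac z2,\qquad\langle u,g\rangle=1+\frac{z(1-z)}2,$$
$$N:=\|u\|^2=1+z(1-z)+\delta^2,\qquad\|\bar u\|^2=1-p(1-z)^2.$$
From $p\le z/4$ we get $2m\le\frac{3z}2(1-z/3)$ and $\|\bar u\|^2\ge1-z/4$. Also $t\le2N/(\kappa\|\bar u\|^2)$. Hence
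$$\operatorname{dist}(h,V)=\frac z2+t(\kappa-1)m\le\frac{z(1+3N)}2\le\frac{\delta^2(1+3N)}2.$$
As $\delta\sqrt{1-\delta^2}\le1/2$, the left side of (3) is at most $\delta(1+3N)/4$.

Next, $z(1-z)\le\delta^2$ implies $\langle u,g\rangle\le1+(N-1)/4$. So the right side of (3) is at least $\delta(7N-3)/(4\sqrt N)$. Finally, $1<\sqrt N<3/2$, and therefore
$$(1+3N)\sqrt N-(7N-3)=(\sqrt N-1)(3N-4\sqrt N-3)<0.$$
This proves (3).

Applying Lemma 2.2 with $T=(\tau Q)^{k-1}$ at iteration $k$ gives $\nabla f(x^{k+1})=(\tau Q)^kg$, and the result follows. ∎

Theorems 3.2, 3.3 and 4.1 prove the first result of the introduction. By Proposition 2.3, three variables are necessary for failure whenever $\delta<1/3$.

For $\delta>\delta_1$, divergence is possible from an open set of initial points. Take the example at a level $\delta'\in(\delta_1,\delta)$, move $x^1$ by a vector $\xi$, and keep all $u^k$ and $v^k$. Every $x^k$ and $y^k$ then moves by $\xi$. The original gradients at these points are bounded away from zero, so the errors are admissible at level $\delta$ when $\xi$ is small.

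**Example.** Let $A=\operatorname{diag}(1,49,49)$, so that $\delta_1=1/5$, and take
$$g=(1,7,5\sqrt2),\qquad u=\tfrac1{25}(74,182,120\sqrt2),\qquad v=\big(0,-8,-\tfrac{28}5\sqrt2\big).$$
The relative error of $u$ is $1/5$. Since $h\approx(0.869,-8.819,-7.679)$, that of $v$ is about $0.104$. Step 3 gives $d=(2,2/7,0)$, hence $g^+=(-1,-7,5\sqrt2)$. By symmetry, ME can alternate between these two points forever.

### 4.2 Other step lengths

We first show that no step length rule improves on $\delta_0$. The rule may use the whole history and exact values of $f$.

**Theorem 4.2.** *Let $\kappa\ge50$ and $\delta=\delta_0$. There are a quadratic on $\mathbb R^4$ with condition number $\kappa$, an initial point, and a way of choosing admissible $u^k,v^k$ before $\theta_k$ is chosen, such that for all real step lengths,*
$$F(x^{k+1})\ge F(x^k)>0\qquad\text{for all }k.$$

*Proof.* Put
$$c=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\sigma=\frac{1-c^2}{1+c^2}=\frac{2\sqrt\kappa}{\kappa+1}<0.3.$$
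Then $\delta^2=1-c^2$ and $\rho=2c/(1+c^2)$, so that
$$\rho^2+\sigma^2=1,\qquad\sigma+c\rho=1,\qquad\rho-c\sigma=c.$$
Let
$$J_0=\begin{bmatrix}\rho&\sigma\\ \sigma&-\rho\end{bmatrix},\qquad J=\begin{bmatrix}J_0&0\\0&J_0\end{bmatrix},\qquad S=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad A=I+\rho J.$$
The eigenvalues of $A$ are $1\pm\rho$. The matrix $S$ is skew-symmetric and orthogonal, and it commutes with $A$. Define
$$g=(1,0,0,0),\qquad w=-\frac c{\sqrt\sigma}Sg,\qquad r=\frac{c^2}{\sqrt\sigma}(\sqrt\sigma,0,\rho,\sigma).$$
Then
$$u=r+w=(c^2,0,-c\sqrt\sigma,c^2\sqrt\sigma),\qquad\|u\|^2=\langle u,g\rangle=c^2,$$
so $\|u-g\|=\delta\|g\|$.

Let $V$ be the orthogonal complement of the two orthogonal vectors $r$ and $(0,1,0,0)$. It contains $u$. It also contains $A^{-1}w$, which is a multiple of $(0,0,\sigma,-\rho)$. Condition (3) reduces to $\operatorname{dist}(h,V)<\delta$.

We have $Ju=(c^2\rho,c^2\sigma,-c^2\sqrt\sigma,-c\sqrt\sigma)$, whence $t=2/(1+c^2\rho^2)$. Put $q=tc\rho\sigma$, and note that $q\le\sigma$. The components of $h$ along the two unit normals of $V$ are $(1+q)\sqrt{\sigma/(1+\sigma)}$ and $-cq$. Since $\sigma/(1+\sigma)=\delta^2/2$,
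$$\frac{\operatorname{dist}(h,V)^2}{\delta^2}=\frac{(1+q)^2}2+\frac{c^2q^2}{1-c^2}\le\frac{(1+\sigma)^2}2+\frac\sigma2<1.$$

So Lemma 2.2 applies. Starting from $T_1=I$, it gives $\nabla f(x^k)=T_kg$ with
$$T_{k+1}=T_k\Big(I+\frac{\theta_kc}{\sqrt\sigma}S\Big).$$
The last factor is $\sqrt{1+\theta_k^2c^2/\sigma}$ times an orthogonal matrix commuting with $A$. Hence $F(x^{k+1})=(1+\theta_k^2c^2/\sigma)F(x^k)$. ∎

On ill-conditioned problems, the whole curve $\theta\mapsto\delta_\theta$ is sharp.

**Theorem 4.3.** *Let $\kappa\ge10^4$, $\theta\in(0,1]$ and $\delta=\delta_\theta$. There are a quadratic on $\mathbb R^3$ with condition number $\kappa$, an initial point and admissible errors for which ME with constant step length $\theta$ alternates between two distinct points.*

*Proof.* We use $a,K,B,C,\Phi$ from the proof of Theorem 3.2. Put
$$\varepsilon=\delta^2=1-a,\qquad m=\varepsilon+\theta a\in[\varepsilon,1].$$
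Then $K=1-m/2\ge1/2$, and (5) becomes
$$4K^2(1-\rho^2)=\varepsilon(2m-\varepsilon).\tag{9}$$
Consequently,
$$\varepsilon\le2\sqrt{1-\rho^2}\le\frac1{25},\qquad1-\rho^2\le\frac{\varepsilon m}{2K^2}.\tag{10}$$

Take $J=\operatorname{diag}(-1,1,1)$ and $A=I+\rho J$, so that $B=\rho J$. With $R=\rho^2K$ and $e_3=(0,0,1)$, define
$$w=(\sqrt{1-\rho},\sqrt{1+\rho},0),\qquad g=\frac\theta2w+\frac{\sqrt{Rm}}ae_3,$$
$$r=a(g-Cw)=\sqrt{Rm}\,e_3-\rho KJw,\qquad u=r+w.$$
Then $\|r\|^2=2R=-\langle r,w\rangle$ and $\langle r,A^{-1}w\rangle=0$. So $V=r^\perp$ contains $u$ and $A^{-1}w$. Also $g-\theta w=Qg$ with $Q=\operatorname{diag}(-1,-1,1)$. The right side of (7) therefore vanishes, which gives $\|u-g\|=\delta\|g\|$.

It remains to check (3). By (9) and $m\ge\varepsilon$,
$$N:=\|u\|^2=2-2R=m+\frac{\varepsilon(2m-\varepsilon)}{2-m}\ge\frac{2m}{2-\varepsilon}.$$
Further, $\langle r,g\rangle=R\varepsilon/a$ and $\langle u,g\rangle=\theta+R\varepsilon/a$, so
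$$a\big(N-\langle u,g\rangle\big)=N(1-\varepsilon/2)-m\ge0.$$
The right side of (3) is thus at least $\sqrt{\varepsilon N}\ge\sqrt{\varepsilon m}$.

By (10), $u_1^2=(1-\rho)(1+\rho K)^2\le4\varepsilon m\le N/2$. Hence $\langle u,Au\rangle\ge N$ and $t\le2$. Since $\langle r,Au\rangle=-2R(1-\rho)(1+\rho K)$,
$$\operatorname{dist}(h,V)=\sqrt{\frac R2}\Big(\frac\varepsilon a+2t(1-\rho)(1+\rho K)\Big)\le\frac{\varepsilon}{\sqrt2\,a}+4\varepsilon m,$$
where we used (10), $R\le K$ and $K\ge1/2$. The ratio of the two sides of (3) is then at most
$$0.73\sqrt{\varepsilon/m}+4\sqrt{\varepsilon m}.$$
This is convex in $\sqrt m$. It is at most $0.89$ at $m=\varepsilon$ and at most $0.95$ at $m=1$. So (3) holds, and Lemma 2.2 with $T=Q^{k-1}$ completes the proof. ∎

For fixed $\theta$, equation (9) gives $\delta_\theta^2\sim2(2-\theta)^2/(\theta\kappa)$ as $\kappa\to\infty$. A fixed relaxation parameter thus improves the tolerance by a constant factor only.

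### 4.3 One inexact gradient and restarted conjugate gradients

The implementation in [2] computes the second gradient from the first, which here means $v=u-tAu$. The resulting method is conjugate gradients restarted every two steps from an inexact gradient. Theorem 3.2 shows that every restart length tolerates $\delta<\sqrt{2/(\kappa+1)}$. We now show that this is asymptotically sharp for every restart length other than one.

**Theorem 4.4.** *Let $s\ge2$ and $\gamma>\sqrt2$. For all sufficiently large $\kappa$, there are a quadratic on $\mathbb R^{s+1}$ with condition number $\kappa$, an initial point, and vectors $u^k$ admissible at level $\gamma/\sqrt\kappa$, for which the unit projection steps on $\operatorname{span}\{u^k,Au^k,\dots,A^{s-1}u^k\}$ diverge geometrically.*

*Proof.* In this proof $\tau>1$ is a free parameter, and $G=\sqrt{(1+\tau)/\tau}$. Fix $\tau$ and $\xi_1<\dots<\xi_s=1$ so close to $1$ that
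$$\frac{2\tau}{G\sqrt{\xi_1}}<\gamma.$$
Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_s)$, where $\lambda_0=1$ and $\lambda_i=\kappa\xi_i$ for $i\ge1$. All $O(\cdot)$ terms refer to $\kappa\to\infty$ and are uniform in $k$.

Let $\ell_0,\dots,\ell_s$ be the Lagrange polynomials of these nodes, and put $\pi_i=\lambda_i\ell_i(0)$. The product formula for $\ell_i$ shows that all $\pi_i$ are nonzero and $O(1)$, and that $\pi_0=1+O(1/\kappa)$. Interpolation gives
$$\sum_i\frac{\pi_i}{\lambda_i}=1,\qquad\sum_i\pi_i\lambda_i^j=0\quad(0\le j<s).$$
If $u$ has no zero entry, its Krylov space of dimension $s$ is therefore the hyperplane with normal $(\pi_i/u_i)_i$. The projection step has
$$r_i=E\frac{\pi_i}{u_i},\qquad\frac1E=\sum_i\frac{\pi_i^2}{\lambda_iu_i^2},\tag{11}$$
because this $r$ is normal to the hyperplane and satisfies $\langle r,A^{-1}(u-r)\rangle=0$.

Split $\{1,\dots,s\}$ into two nonempty sets. Let $I_k$ be the first for even $k$ and the second for odd $k$. Choose fixed $c_i>0$ with $\sum_{i\in I_k}c_i^2=G^2$ for both sets. Define $\hat g^k$ and $u^k$ by the following table.

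| coordinate | $\tau^{-k}\hat g^k_i$ | $\tau^{-k}u^k_i$ |
|---|---|---|
| $i=0$ | $(-1)^k$ | $(-1)^k(1+2\tau)$ |
| $i\in I_k$ | $c_i\sqrt{\lambda_i}$ | $c_i\sqrt{\lambda_i}$ |
| $i\in I_{k+1}$ | $0$ | $(1+2\tau)\pi_i/(c_i\sqrt{\lambda_i})$ |

For $u^k$, formula (11) gives
$$\frac{\tau^{2k}}E=\frac{1+G^2}{(1+2\tau)^2}+O(1/\kappa)=\frac1{\tau(1+2\tau)}+O(1/\kappa).$$
Up to errors $O(\tau^k\kappa^{-1/2})$, the entries of $r^k$ in the three rows are therefore $(-1)^k\tau^{k+1}$, $0$ and $\tau^{k+1}c_i\sqrt{\lambda_i}$. It follows that
$$w^k=u^k-r^k=\hat g^k-\hat g^{k+1}+O(\tau^k\kappa^{-1/2}).$$

Start with $\nabla f(x^1)=\hat g^1$. Since $\tau>1$, summation gives $\nabla f(x^k)=\hat g^k+O(\tau^k\kappa^{-1/2})$. Consequently,
$$\|u^k-\nabla f(x^k)\|=\tau^k\big(2\tau+O(\kappa^{-1/2})\big),\qquad\|\nabla f(x^k)\|\ge\tau^k\big(G\sqrt{\xi_1\kappa}-O(\kappa^{-1/2})\big).$$
For large $\kappa$, every $u^k$ is admissible and the gradients grow geometrically. ∎

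## 5 Concluding remarks

On quadratics, the linear convergence of ME extends to relative gradient errors exactly up to $\sqrt{2/(\kappa+1)}$. Step lengths can raise this tolerance to order $\kappa^{-1/4}$ and no further. To do better, one has to change the direction. When $\delta$ is known, this can be done within the same plane, by maximizing the decrease that the data guarantee.

**Proposition 5.1.** *Let $\delta<1$, let $u$ be admissible, and let $d$ maximize*
$$\psi(d)=\frac{\langle u,d\rangle-\delta\|u\|\|d\|}{1-\delta^2}-\frac12\langle d,Ad\rangle$$
*over $\operatorname{span}\{u,v\}$. Then*
$$F(x-d)\le\Big(1-\frac1\kappa\Big(\frac{1-\delta}{1+\delta}\Big)^2\Big)F(x).$$
*For $\delta=0$, this is the step of ME.*

*Proof.* The bound $\|u-g\|\le\delta\|g\|$ is equivalent to $\|(1-\delta^2)g-u\|\le\delta\|u\|$. Hence $F(x)-F(x-d)\ge\psi(d)$. Comparing $d$ with $u/((1+\delta)L)$ gives
$$\psi(d)\ge\frac{\|u\|^2}{2L(1+\delta)^2}.$$
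Now use $\|u\|\ge(1-\delta)\|g\|$ and $\|g\|^2\ge2\mu F(x)$. For $\delta=0$, the optimality condition for $\psi$ is that of the projection step. ∎

Three questions remain open here. We have not determined the sharp thresholds for damped steps outside the ranges of $\kappa$ in Theorems 4.2 and 4.3. We do not claim that the rate in (6) is optimal below the threshold. Finally, our examples use errors chosen against the method, and random errors may be tolerated at much higher levels.

## References

[1] R. Behling, R. Corrêa Aquines, E. Ferreira Zanatta, V. Guigues. Introducing the method of ellipcenters, a new first order technique for unconstrained optimization. arXiv:2509.15471, 2025.

[2] R. Behling, V. Guigues, H. Oviedo. The method of ellipcenters with momentum and relaxation for convex quadratic minimization. arXiv:2608.29454, 2026.

[3] R. Behling, R. Correa, E. Ferreira, V. Guigues. The method of ellipcenters for strongly convex minimization. arXiv:2605.12820, 2026.

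[4] Y. Bello-Cruz. The method of ellipcenters for strongly convex functions. arXiv:2604.21132, 2026.

[5] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* 11, 1968.

[6] B. T. Polyak. *Introduction to Optimization.* Optimization Software, 1987.

[7] E. de Klerk, F. Glineur, A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* 11, 2017.

[8] R. S. Dembo, S. C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19, 1982.

[9] N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

[10] S. Gratton, E. Simon, D. Titley-Peloquin, Ph. L. Toint. Minimizing convex quadratics with variable precision conjugate gradients. *Numer. Linear Algebra Appl.* 28, 2021.

[11] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

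[12] B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.* 7, 2023.
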